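# How Far the Reward-Rate Update Can Stabilize Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-cost and differential temporal-difference (TD) learning differ only in how they estimate the reward rate. For off-policy learning with linear features, He, Wan, and Mahmood (2022) showed that differential TD can be stable where average-cost TD is not, and conjectured that it is stable wherever average-cost TD is. We refute the conjecture and prove a lower bound for every estimator that filters rewards and TD errors linearly with bounded, data-independent coefficients, whatever its memory and time variation. Suppose its expected update is stable on all problems with a positive definite key matrix, at all feature scales. Then, outside a null set of problem moments, it diverges at least as fast as average-cost TD wherever the latter diverges exponentially. Two constructions, both with polynomially decaying value step sizes, show that this limit is sharp. With a fixed schedule of reward-rate step sizes in {−1, 0, 1}, differential TD converges almost surely whenever average-cost TD is stable and the TD fixed point is unique. If the coefficients may grow without bound, however slowly, one linear estimator gives almost sure convergence on every irreducible finite problem for almost every feature matrix with fewer features than states. Neither construction comes with a rate.

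## 1 Introduction

Average-reward policy evaluation requires two estimates, a reward rate and a differential value function. Off-policy, and with function approximation, the usual TD update of the values can diverge. The established remedies modify this update. Gradient methods change its direction using a second weight vector (Zhang, Wan, Sutton, & Whiteson, 2021). Emphatic methods reweight it with products of importance sampling ratios (Hallak et al., 2016; He, Wan, & Mahmood, 2022; He et al., 2023).

He et al. (2022) noticed that the reward-rate update also affects stability. Average-cost TD (Tsitsiklis & Van Roy, 1999) and differential TD (Wan, Naik, & Sutton, 2021) have the same value update, yet on their two-state problem only the second is stable. They conjectured that this advantage has no cost, in that differential TD is stable whenever average-cost TD is. Later work studied the reward-rate step size $\eta$ in the tabular setting. There, a small enough $\eta$ gives stability (Blaser, Wang, & Zhang, 2026), while an interval of larger values can be unstable (Antrobius & Zhang, 2026). These results concern one estimator with a constant parameter. We ask what can be achieved by the choice of estimator.

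We make three contributions. First, we refute the conjecture and show that no linear estimator with bounded coefficients retains the stability of average-cost TD while extending it to a set of positive measure (Theorem 1). Second, we show that the conjectured guarantee holds for differential TD when $\eta$ changes sign on a fixed schedule, provided the TD fixed point is unique (Theorem 2). Third, we show that boundedness in the lower bound cannot be relaxed. With arbitrarily slow growth of the coefficients, the reward-rate update alone removes off-policy divergence for almost all features (Theorem 3).

Our approach treats the estimator as a feedback controller, and several ideas come from control theory. Integral control depends on the sign of a steady-state gain (Morari, 1985). Nonlinear controllers can cope with an unknown sign or an unknown plant (Nussbaum, 1983; Mårtensson, 1985). Time variation improves gain margins (Khargonekar, Poolla, & Tannenbaum, 1985), but not robustness to unstructured perturbations (Shamma & Dahleh, 1991). The last result is the closest we know to Theorem 1, which uses only two real perturbation parameters and assumes no uniformity across problems. Theorem 2 pairs steps of opposite signs, as Shugart and Altschuler (2025) do for min-max problems. Theorem 3 adapts the probing idea of Miller (2003), by which a linear periodic controller imitates an adaptive one.

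## 2 Background

### Problem formulation

A *problem* consists of a finite Markov decision process (MDP) with $S$ states, a target policy $\pi$, a behavior policy $\mu$ that covers $\pi$, and a feature matrix $\Phi\in\mathbb R^{S\times d}$. Both policies induce irreducible chains, with stationary distributions $d_\pi$ and $d_\mu$. Let $P_\pi$ be the target transition matrix, $D_\mu=\operatorname{diag}(d_\mu)$, and $e$ the all-ones vector. Norms are Euclidean unless stated otherwise.

The agent follows $\mu$ and updates its value parameters by

$$
\theta_{t+1}=\theta_t+\alpha_t\rho_t\delta_t\phi_t,\qquad
\delta_t=R_{t+1}-\bar R_t+(\phi_{t+1}-\phi_t)^\top\theta_t. \tag{1}
$$

Here $\phi_t$ is the feature vector of $S_t$, $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$, and $\bar R_t$ estimates the reward rate. Throughout, $\alpha_t=(t+1)^{-a}$ for a fixed $a\in(1/2,1]$, and $s_t=\sum_{k<t}\alpha_k$.

Stability depends on the *triple* of moments

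$$
K=\Phi^\top D_\mu(I-P_\pi)\Phi,\qquad m=\Phi^\top d_\mu,\qquad g^\top=d_\mu^\top(I-P_\pi)\Phi .
$$

The matrix $K$ is the *key matrix*. A matrix is *stable* if all its eigenvalues have positive real parts, and *positive definite* if its symmetric part is. We write $Z=K-mg^\top$.

A *TD fixed point* is a pair $(\bar R,\theta)$ at which the stationary means of $\rho_t\delta_t$ and $\rho_t\delta_t\phi_t$ vanish. There is exactly one if and only if $\det Z\ne0$. In that case it gives the true reward rate whenever the features represent the differential values up to a constant.

### The two standard reward-rate updates

Average-cost TD adds $\alpha_t\eta\rho_t(R_{t+1}-\bar R_t)$ to $\bar R_t$, whereas differential TD adds $\alpha_t\eta\rho_t\delta_t$. Replacing the random coefficients by their stationary means gives the *expected updates*. Their linear parts, acting on $(\bar R,\theta)$, are $I-\alpha_tA$ with

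$$
A^{\rm ac}=\begin{bmatrix}\eta&0\\ m&K\end{bmatrix},\qquad
A^{\rm diff}=\begin{bmatrix}\eta&\eta g^\top\\ m&K\end{bmatrix}. \tag{2}
$$

For $\eta>0$, average-cost TD is thus stable exactly when $K$ is. Its reward-rate estimate averages over $d_\mu$, however, so its limit is generally not the TD fixed point.

He et al. (2022) print $A^{\rm diff}$ without the factor $\eta$ in the upper right block. The two versions agree at $\eta=1$, so their example with $(K,m,g)=(-0.04,\,1.4,\,-0.2)$ and $\eta=1$ does show differential TD to be stable when $K$ is not. Their Proposition 1 says that a positive definite $K$ and a large $\eta$ make the printed matrix positive definite. As Section 3 shows, this does not carry over to the algorithm.

### Linear reward-rate estimators

A *linear estimator* keeps a sequence of scalar registers $w_t$, the first of which is $\bar R_t$, and updates them by

$$
w_{t+1}=w_t+\alpha_t\big(W_tw_t+p_t\rho_t\delta_t+q_t\rho_t(R_{t+1}-\bar R_t)\big). \tag{3}
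$$

The other registers start at zero. The matrix $W_t$ and the vectors $p_t,q_t$ have finitely many nonzero entries. They are fixed in advance and may depend on $d$. There is no limit on the number of registers. The *gain* is $L_t=\max\{\|W_t\|,\|p_t\|,\|q_t\|\}$. This class contains both standard updates, their mixtures, all schedules $\eta_t$, and versions with momentum or smoothing.

With zero rewards, the expected update of (1) and (3) is

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\alpha_t(K\theta_t+m\bar R_t),\\
w_{t+1}&=w_t+\alpha_t\big(W_tw_t-(p_t+q_t)\bar R_t-p_tg^\top\theta_t\big).
\end{aligned} \tag{4}
$$

For $w_0=0$, write $\theta_t=\Theta_t\theta_0$. Define

$$
\chi(K,m,g)=\limsup_{t\to\infty}\frac{\log\|\Theta_t\|}{s_t},\qquad
\chi_0(K)=-\min_{\lambda\in\operatorname{spec}K}\operatorname{Re}\lambda .
$$

We call $\chi$ the *growth rate* of the estimator. When $\chi_0(K)$ is positive, it is the growth rate of average-cost TD.

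## 3 Instability of linear reward-rate estimators

### A counterexample with a positive key matrix

Take three states with scalar features $(0,2,3)$ and zero rewards. In each state the agent either stays or advances along the cycle $1\to3\to2\to1$. The behavior policy advances with probabilities $(1/2,1/200,1/200)$, so $d_\mu=(1,100,100)/201$. The target policy advances with probability $\epsilon=(1-\beta)/200$ in every state, where $\beta\in[0,1)$. Hence $(I-P_\pi)\Phi=\epsilon(-3,2,1)^\top$.

The parameter $\beta$ lets us also treat differential ETD($\beta$), which He et al. (2022) conjectured to be unstable on some problem for every $\beta$. Its matrix is a positive multiple of $A^{\rm diff}$ with $d_\mu$ replaced by

$$
f=(1-\beta)\sum_{k\ge0}\beta^k(P_\pi^\top)^kd_\mu .
$$

The case $\beta=0$ is differential TD.

In $k$ steps the target chain moves with probability at most $k\epsilon$. Each entry of $f$ is therefore within $\epsilon\beta/(1-\beta)\le1/200$ of the corresponding entry of $d_\mu$. So $f_1\le0.01$ and $f_2,f_3\ge0.49$. Under either weighting $K$, $m$ and $g$ are positive. On the other hand, $Z$ is the covariance of $\Phi$ and $(I-P_\pi)\Phi$, which gives

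$$
Z=\epsilon\,(10f_1f_2+12f_1f_3-f_2f_3)\le\epsilon\,(0.12-0.24)<0 .
$$

Thus $\det A^{\rm diff}=\eta Z<0$ for every $\eta>0$.

Nonnegative schedules fail as well. Let $\beta=0$ and $0\le\eta_t\le1/\alpha_t$. In the expected update, put $u_t=-(K\theta_t+m\bar R_t)$ and $v_t=g\theta_t+\bar R_t$. Then

$$
u_{t+1}=(1-\alpha_tK)u_t+\alpha_t\eta_tmv_t,\qquad
v_{t+1}=(1-\alpha_t\eta_t)v_t+\alpha_tgu_t .
$$

If $u_0,v_0>0$, both sequences stay nonnegative, and $\theta_{t+1}=\theta_t+\alpha_tu_t$ is nondecreasing. Hence $u_t+mv_t=-Z\theta_t$ stays above its positive initial value. Moreover, $\theta_t-\bar R_t$ increases by $\alpha_t(u_t+\eta_tv_t)$ at each step. This proves the following.

**Proposition 1.** *For every $\beta\in[0,1)$ there is a three-state problem with one feature and $K>0$ on which differential ETD($\beta$) is unstable for every $\eta>0$. For $\beta=0$ and any schedule $0\le\eta_t\le1/\alpha_t$, the expected update fails to converge to the TD fixed point from an open set of initial points. From these points it is unbounded if $\sum_t\alpha_t\min\{\eta_t,1\}=\infty$.*

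### A lower bound for all estimators of bounded gain

A more elaborate estimator might still combine the strengths of the two algorithms. Call an estimator *safe up to $B$* if $\chi\le0$ on every problem with $d$ features, a positive definite key matrix, $\det Z\neq0$, and feature vectors of norm at most $B$. Call it *safe* if this holds for all $B$. Safety is weaker than the conjectured guarantee, because it only excludes exponential growth and does so on fewer problems.

**Theorem 1.** *Fix $L$, a triple $(K,m,g)$ with $\chi_0(K)>0$, and a bounded Borel set $E\subset\mathbb R$ of positive measure. There are constants $C$ and $B_0$, depending only on these, such that every linear estimator with $\sup_tL_t\le L$ that is safe up to $B\ge B_0$ satisfies*

$$
\frac1{|E|}\int_E\max\{\chi(K,m,\zeta g),0\}\,d\zeta\ \ge\ \chi_0(K)-\frac{C}{\log B}. \tag{5}
$$

*Consequently, a safe linear estimator of bounded gain has $\chi(K,m,g)\ge\chi_0(K)$ for Lebesgue-almost every triple with $\chi_0(K)>0$.*

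Every triple arises from an actual problem (Lemma 1 in Appendix A). Differential TD with $\eta=1$ is stable on a neighborhood of $(-0.04,1.4,-0.2)$. By Theorem 1, any linear estimator of bounded gain that shares this advantage diverges on some problem with a positive definite key matrix.

Eigenvalues say little about a time-varying estimator, so the proof in Appendix A works with $\Theta_t$ directly. We replace $(K,g)$ by $(K+zI,\zeta g)$, which makes $\Theta_t$ a polynomial in $(z,\zeta)$. For large real $z$, safety forces the high-order coefficients in $\zeta$ to be tiny. Harmonic measure carries this estimate to $z=0$. The remaining polynomial has too low a degree to be exponentially smaller on $E$ than at $\zeta=0$, where the estimator has no effect.

## 4 Convergence through the reward rate alone

### Differential TD with signed step sizes

Theorem 1 leaves room for a safe estimator that reaches the TD fixed point wherever average-cost TD is stable. Differential TD itself can do this.

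Suppose that $K$ is stable and that $\bar R$ is held fixed until $\theta$ settles. The mean TD error then equals $-G$ times the distance of $\bar R$ above its fixed-point value, where

$$
G=1-g^\top K^{-1}m=\det Z/\det K .
$$

A short reward-rate correction of size $\kappa$ multiplies this distance by about $1-\kappa G$. In our counterexample $G<0$, so the correction goes the wrong way. A positive correction, a pause, and a negative correction together give about $1-\kappa^2G^2$, which is a contraction for either sign of $G$.

**Theorem 2.** *There is a deterministic sequence $\eta_t\in\{-1,0,1\}$, depending only on the step sizes $\alpha_t$, with the following property. On every problem with a stable key matrix and $\det Z\ne0$, differential TD with this schedule converges almost surely to the TD fixed point from every initial point. So does its expected update.*

This estimator is safe, has gain at most one, and uses no extra register. By Theorem 1, no safe linear estimator of bounded gain converges on more triples, apart from a null set. By Proposition 1, the negative steps cannot be removed.

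### Estimators with slowly growing gain

Some problems are beyond every estimator. In (4), a left eigenvector of $K$ orthogonal to $m$ gives a mode that $\bar R_t$ cannot move. A right eigenvector orthogonal to $g$ gives a mode that the estimator cannot see. Call a problem *regular* if $\det Z\ne0$ and no eigenvalue of $K$ with nonpositive real part has an eigenvector of either kind.

The problems of Theorem 2 are regular. So is any problem on which differential TD is stable for some $\eta$, since an eigenvector $v$ of either kind gives an eigenvector $(0,v)$ of $A^{\rm diff}$ with the same eigenvalue.

**Theorem 3.** *Fix $d$ and any positive sequence $\Lambda_t\to\infty$.*

1. *There is a linear estimator with $L_t\le\Lambda_t$ such that, on every regular problem with $d$ features and from every initial point, $(\bar R_t,\theta_t)$ converges almost surely to the TD fixed point. So does the expected update.*
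2. *For every MDP and pair of policies as in Section 2 with $S>d$, Lebesgue-almost every $\Phi$ gives a regular problem.*

This estimator reads only the scalars $\rho_t\delta_t$ and leaves the value update (1) unchanged. Together, Theorems 1 and 3 give a dichotomy for estimators that retain the stability of average-cost TD. With bounded gain they stabilize almost none of the problems on which it diverges. With any unbounded allowance they can stabilize almost all of them.

### The size of the transient

Theorem 3 is an existence result, and its transients must sometimes be very large. The next bound holds even for a reward-rate sequence chosen with full knowledge of the problem. It is an instance of the known fact that clustered eigenvalues are expensive to control with few inputs (Olshevsky, 2016).

**Proposition 2.** *Let $d\ge2$ and $\|K+2I\|\le1/2$. There is a unit vector $\theta_0$ such that every real sequence $\bar R_t$ that keeps $\theta_t$ bounded in the first line of (4) satisfies $\|m\|\sup_t|\bar R_t|\ge2^{d-2}$.*

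Appendices B to E prove the results of this section.

## 5 Conclusions and future work

The advantage of differential TD over average-cost TD necessarily has a cost. Among linear estimators of bounded gain, the stability region of average-cost TD is maximal up to a null set. A signed schedule lets differential TD reach the TD fixed point throughout this region whenever that point is unique. Slowly growing gain extends convergence to all regular problems.

The lower bound concerns expected updates. It does not cover estimators that adapt their coefficients to the data or read the features, and we do not know the best dependence on $B$ in (5). The convergence theorems give no rates, and we have run no experiments. Finding the fastest signed schedule is the most practical next question.

## A Proof of Theorem 1

**Lemma 1.** *Every real triple $(K,m,g)$ arises from a problem with $4d$ states, zero rewards, and feature norms at most $C_d(1+\|m\|+\|g\|+\|Z\|)$, where $C_d$ depends only on $d$.*

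*Proof.* Let $r\ge2$ and $\epsilon=r^{-2}$. The states are the inner points $y=\pm e_i$ and the outer points $y=\pm re_i$, where $e_1,\dots,e_d$ is the standard basis. State $y$ has feature vector $m+y$, and an action selects the next state.

From every state, $\mu$ picks a uniform outer point with probability $\epsilon$ and a uniform inner point otherwise. The mean feature is then $m$. From an outer point, $\pi$ picks a uniform state. From an inner point $y$, it picks an outer point from a distribution with full support and mean $y-x(y)$, where

$$
x(y)=\frac{g+(dZ-I)^\top y}{1-\epsilon}.
$$

Such a distribution exists when $\|y-x(y)\|_1<r$. This holds for an $r$ of the stated order. Both chains are irreducible.

Put $x(y)=y$ at the outer points. The row of $(I-P_\pi)\Phi$ at any state $y$ is then $x(y)^\top$. By symmetry, under $d_\mu$ we have $\mathbb E[x]=g$ and

$$
\mathbb E[yx^\top]=\frac{dZ-I}{d}+\frac{\epsilon r^2}{d}I=Z .
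$$

The key matrix is therefore $mg^\top+Z=K$. ∎

We use one standard fact (Ransford, 1995). If $f$ is a polynomial, then $\log|f|$ at a point of a half-plane, disc or slit disc is at most the integral of its boundary values against harmonic measure at that point.

Below, constants depend only on $L$, $(K,m,g)$ and $E$. Let $v$ be a unit eigenvector of $K$ whose eigenvalue $\lambda$ has real part $-\chi_0(K)$. For complex $z,\zeta$, let $\Theta_t(z,\zeta)$ be the solution matrix of (4) for $(K+zI,m,\zeta g)$. Set

$$
f_t(z,\zeta)=v^*\Theta_t(z,\zeta)v,\qquad u_t=s_t^{-1}\log\max\{|f_t|,1\}.
$$

The function $f_t$ is a polynomial. At $\zeta=0$ the registers stay at zero, so $f_t(0,0)=\prod_{k<t}(1-\alpha_k\lambda)$ and

$$
s_t^{-1}\log|f_t(0,0)|\to\chi_0(K). \tag{6}
$$

In the variables $\big(\theta,\;w/(1+|\zeta|^{1/2})\big)$, each step of (4) has norm at most $1+C\alpha_t(1+|z|+|\zeta|^{1/2})$. Hence

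$$
0\le u_t(z,\zeta)\le C(1+|z|+|\zeta|^{1/2}). \tag{7}
$$

Let $J=[\|K\|+1,\|K\|+2]$. For $z\in J$, the matrix $K+zI$ is positive definite, and $\det(K+zI-\zeta mg^\top)$ vanishes for at most one $\zeta$. By Lemma 1 and safety, there is a constant $c_0>0$ such that, with $\Gamma=c_0B$ and $B$ large,

$$
u_t(z,\zeta)\to0\quad\text{for every }z\in J\text{ and almost every }\zeta\in[-\Gamma,\Gamma]. \tag{8}
$$

We may assume $\Gamma\ge16$.

**Step 1: from real to complex $\zeta$.** Fix $z\in J$ and a nonreal $\zeta$ with $|\zeta|=2\sqrt\Gamma$. The half-plane inequality gives

$$
u_t(z,\zeta)\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}\zeta|}{|x-\zeta|^2}\,u_t(z,x)\,dx .
$$

The part over $[-\Gamma,\Gamma]$ tends to zero by (7), (8) and dominated convergence. On the rest of the line $|x-\zeta|\ge|x|/2$, so by (7) that part is at most

$$
C\sqrt\Gamma\int_\Gamma^\infty x^{-3/2}\,dx=2C .
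$$

Define $U_t(z)=\max_{|\zeta|\le\sqrt\Gamma}u_t(z,\zeta)$. By the disc inequality, $U_t(z)$ is at most three times the mean of $u_t(z,\cdot)$ on the circle $|\zeta|=2\sqrt\Gamma$. The reverse Fatou lemma now gives $\limsup_tU_t(z)\le C$ for every $z\in J$, with $C$ independent of $\Gamma$.

**Step 2: from $J$ to $z=0$.** Write $f_t(z,\zeta)=\sum_jf_{t,j}(z)\zeta^j$. Cauchy's estimate, with radii $\sqrt\Gamma$ and $1$ respectively, gives

$$
\log|f_{t,j}(z)|\le
\begin{cases}
s_tU_t(z)-\tfrac j2\log\Gamma,& z\in J,\\
Cs_t,& |z|=\|K\|+3 .
\end{cases}
$$

Let $\omega$ be harmonic measure at $0$ for the slit disc $\{|z|<\|K\|+3\}\setminus J$, and let $c=\omega(J)/2>0$. Integrate the two bounds against $\omega$. By (7), Step 1 and reverse Fatou, $\limsup_t\int_JU_t\,d\omega\le C$. Therefore, for all large $t$ and all $j$,

$$
|f_{t,j}(0)|\le e^{C_1s_t}\,\Gamma^{-cj}, \tag{9}
$$

where $C_1$ and $c$ do not depend on $\Gamma$.

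**Step 3: a polynomial of low degree.** Let $E\subset[-r,r]$ with $r\ge2$, and take $B_0$ so large that $\Gamma^{c/2}\ge r$. Let $Q_t(\zeta)$ consist of the terms of $f_t(0,\zeta)$ of degree at most

$$
N_t=\frac{2C_1s_t}{c\log\Gamma}.
$$

By (9), the omitted terms sum to at most $2$ in modulus on $E$. Thus $\log|Q_t|\le s_tu_t(0,\cdot)+\log3$ on $E$.

There is a constant $C_E$ such that the mean of $\log|1-\zeta/\zeta_0|$ over $\zeta\in E$ is at least $-C_E$ for every complex $\zeta_0\ne0$. Indeed, if $|\zeta_0|\ge2r$, the integrand is at least $-\log2$. Otherwise it is at least $\log|\zeta-\operatorname{Re}\zeta_0|-\log(2r)$, and the logarithm is locally integrable.

Factor $Q_t$ as $f_t(0,0)$ times at most $N_t$ terms of the form $1-\zeta/\zeta_0$. This gives

$$
\frac1{|E|}\int_Eu_t(0,\zeta)\,d\zeta\ \ge\ \frac{\log|f_t(0,0)|-C_EN_t-\log3}{s_t}.
$$

Since $\limsup_tu_t(0,\zeta)\le\max\{\chi(K,m,\zeta g),0\}$, reverse Fatou and (6) yield (5).

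**Step 4: safe estimators.** If the estimator is safe, let $B\to\infty$ in (5). For $0<\epsilon<\chi_0(K)$, the result shows that $\chi(K,m,\zeta g)\le\chi_0(K)-\epsilon$ cannot hold on a bounded set of positive measure. So $\chi(K,m,\zeta g)\ge\chi_0(K)$ for almost every $\zeta$. The function $\chi$ is Borel, and this conclusion holds for every $g$. Polar coordinates in $g$ and Fubini's theorem finish the proof. ∎

## B From mean flows to almost sure convergence

Assume $\det Z\ne0$, and let $x$ be the difference between $(\bar R,\theta)$ and the TD fixed point.

A *routine* is a finite list of pieces, each with a duration and constant coefficients $(W,p)$, with $q=0$. Its *mean flow* is the continuous-time version of the expected update. This flow is linear in $x$ and the auxiliary registers, because $\rho_t\delta_t$ and $\rho_t\delta_t\phi_t$ have mean zero at the fixed point. Started with the auxiliary registers at zero, the routine sends $x$ to $Mx$ for a matrix $M$ determined by the triple.

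To *run* a routine, we use fresh auxiliary registers and hold each piece until the step sizes have summed to at least its duration. The switching times are deterministic.

**Lemma 2.** *Given routines with matrices $M_1,M_2,\dots$, there is a linear estimator that runs each in turn finitely many times and has the following property. Consider a problem with $\det Z\ne0$ for which, in the operator norm of some fixed vector norm, $\|M_n\|\le1-n^{-3}$ for all large $n$. Then $x_t\to0$, both almost surely and in the expected update. The first run of routine $n$ may be postponed beyond any prescribed time.*

*Proof.* Let $\xi_t$ collect the entries of $\rho_t(1,\phi_t)(1,\phi_t-\phi_{t+1})^\top$ and $\rho_t\delta_t^*(1,\phi_t)$, where $\delta_t^*$ is the TD error at the fixed point. Let $\bar\xi$ be its stationary mean, and fix $\nu\in(1/2,a)$. Say that a trajectory has *size at most $n$* if $d\le n$ and, for all $t$,

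$$
\|\xi_t\|\le n,\qquad\Big\|\sum_{k<t}(\xi_k-\bar\xi)\Big\|\le nt^\nu .
$$

By the law of the iterated logarithm for finite irreducible chains, almost every trajectory has finite size. The expected update is the case $\xi_t\equiv\bar\xi$.

Consider a piece of routine $n$ that starts at step $\tau$, on a trajectory of size at most $n$. In this paragraph, constants depend only on $n$, the routine, $a$ and $\nu$. Append a constant coordinate to the state, so that a step is multiplication by $I+\alpha_tX_t$ with $X_t$ affine in $\xi_t$. Let $\bar X$ be the mean of $X_t$. Summation by parts gives, uniformly in $t\ge\tau$,

$$
Y_t=\sum_{k=\tau}^{t-1}\alpha_k(X_k-\bar X)=O(\tau^{\nu-a}).
$$

Expanding the product shows that, for large $\tau$,

$$
(I-Y_{t+1})(I+\alpha_tX_t)=\big(I+\alpha_t\bar X+\alpha_tO(\tau^{\nu-a})\big)(I-Y_t).
$$

Within the piece, the product of the steps from $\tau$ to $t$ is therefore $\exp((s_t-s_\tau)\bar X)+O(\tau^{\nu-a})$. Composing finitely many pieces gives the same accuracy for every initial segment of a run.

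Let $C_n\ge1$ be a nondecreasing bound on the norms of the mean-flow maps of all initial segments of routine $n$, over sizes at most $n$. Put $\epsilon_n=1/(n^4C_{n+1})$. Choose $t_n$ so that, at sizes at most $n$, runs of routine $n$ that start after $t_n$ have accuracy $\epsilon_n$. Any later $t_n$ also works.

Use zero coefficients until $t_1$. In stage $n$, repeat routine $n$ until time $t_{n+1}$ has passed and the number $k$ of runs satisfies

$$
(1-n^{-3}/2)^k\le\frac1{nC_{n+1}} .
$$

This schedule does not depend on the problem.

Now fix a problem as in the statement and a trajectory of finite size. For all large $n$, a run in stage $n$ sends $x$ to a vector $x'$ with

$$
\|x'\|\le(1-n^{-3}/2)\|x\|+C\epsilon_n
$$

in the given norm. The errors at the ends of runs are therefore bounded. At the end of stage $n$ the error is $O(1/(nC_{n+1}))$, and it remains so at the ends of all runs in stage $n+1$. Inside those runs it is $O(1/n)$, by the definition of $C_{n+1}$. Hence $x_t\to0$. ∎

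In the next two appendices,

$$
F=-\begin{bmatrix}0&0\\ m&K\end{bmatrix}.
$$

A *pause* of length $h$ is a piece with zero coefficients. It maps $x$ to $e^{hF}x$.

## C Proof of Theorem 2

Let $\kappa=1/(n+1)$. Routine $n$ has five pieces:

1. a pause of length $n$;
2. $\eta=1$ for time $-\log(1-\kappa)$;
3. a pause of length $n$;
4. $\eta=-1$ for time $\log(1+\kappa)$;
5. a pause of length $n$.

Let $K$ be stable and $\det Z\neq0$, so that $G\ne0$. Write $x=(r,y)$ with $r$ the reward-rate error. Put $x^\circ=(1,-K^{-1}m)$, and define the projection $\Pi(r,y)=rx^\circ$. Then $e^{nF}=\Pi+O(e^{-\sigma n})$ for some $\sigma>0$.

During the second and fourth pieces,

$$
\dot r=-\eta(r+g^\top y),\qquad\dot y=-(Ky+mr).
$$

Start from $x^\circ$. The duration $h$ is $O(\kappa)$, so $x-x^\circ=O(\kappa)$. Since $\dot y$ vanishes at $x^\circ$, it follows that $y+K^{-1}m=O(\kappa^2)$. Hence $\dot r=-\eta(r-1+G)+O(\kappa^2)$, and

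$$
r(h)=1+G(e^{-\eta h}-1)+O(\kappa^3)=1-\eta\kappa G+O(\kappa^3).
$$

Multiplying the five maps gives

$$
M_n=\big(1-\kappa^2G^2+O(\kappa^3)\big)\Pi+O(e^{-\sigma n}).
$$

In the norm $\|\Pi x\|+\|(I-\Pi)x\|$, the projection $\Pi$ has norm one. So $\|M_n\|\le1-n^{-3}$ for all large $n$, and Lemma 2 applies. ∎

## D Proof of Theorem 3

### Convergence on regular problems

Let $b=(1,0,\dots,0)^\top$ and $c=(1,g^\top)^\top$, so that the mean of $\rho_t\delta_t$ is $-c^\top x$. Define the square matrices

$$
U=[\,b,\;Fb,\;\dots,\;F^db\,],\qquad V=[\,c,\;F^\top c,\;\dots,\;(F^\top)^dc\,]^\top,\qquad H=VU .
$$

The entries of $H$ are $c^\top F^{i+j}b$, so $H$ is symmetric.

Fix a closed ball of triples. Consider linear maps on $x$ and finitely many auxiliary registers, given as functions of the triple. Call such a map *attainable* if it is a uniform limit on the ball of mean-flow maps of routines. Compositions and uniform limits of attainable maps are attainable.

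For any real $k$ and distinct auxiliary registers $w,w'$, the operations

$$
w\leftarrow w+k\,c^\top x,\qquad x\leftarrow x+k\,bw,\qquad w'\leftarrow w'+kw
$$

are attainable. For each, use a single coefficient $\pm k/h$ for time $h$, and let $h\to0$.

Next, $h^{-j}(e^{hF}-I)^j$ is a linear combination of $I,e^{hF},\dots,e^{jhF}$ whose coefficients do not depend on the triple, and it tends to $F^j$ uniformly on the ball. Interleave either of the first two operations with $j$ pauses of length $h$, and let $h\to0$. This shows that

$$
w\leftarrow w+k\,c^\top F^jx\qquad\text{and}\qquad x\leftarrow x+k\,F^jbw
$$

are attainable. Now perform, in order,

$$
w'\leftarrow w'-c^\top F^jx,\qquad x\leftarrow x+bw,\qquad w'\leftarrow w'+c^\top F^jx,\qquad x\leftarrow x-bw .
$$

The net effect is $w'\leftarrow w'+(c^\top F^jb)\,w$, with $x$ unchanged.

We can therefore read $Vx$ into registers, multiply by $H$ any number of times, form linear combinations, and subtract $U$ times the result from $x$. After a final pause of length one, we obtain

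$$
x\mapsto e^F\big(I-U\,Q(H)\,V\big)x \tag{10}
$$

for any real polynomial $Q$.

By the Weierstrass theorem, choose polynomials $Q_n$ with $Q_n(0)=0$ and $Q_n(y)\to1/y$ for every real $y\ne0$. Since $H$ is symmetric, $Q_n(H)$ tends to the pseudoinverse $H^+$. Let routine $n$ approximate (10), with $Q=Q_n$, to within $1/n$ on the ball of radius $n$. For every triple,

$$
M_n\to M=e^F(I-UH^+V).
$$

It remains to show that $M$ has spectral radius below one on a regular problem. The subspaces $\mathcal R=\operatorname{range}U$ and $\mathcal N=\ker V$ are invariant under $F$, by the Cayley–Hamilton theorem.

- An eigenvalue $-\lambda$ of $F$ on the quotient $\mathbb R^{d+1}/\mathcal R$ has a left eigenvector orthogonal to $b$, hence of the form $(0,v)$. Then $v^\top m=0$ and $v^\top K=\lambda v^\top$. Regularity gives $\operatorname{Re}\lambda>0$.
- An eigenvalue $-\lambda$ of $F$ on $\mathcal N$ has an eigenvector $(r,v)$ with $r+g^\top v=0$, so $v\neq0$. If $\lambda=0$, then $Zv=0$, which is impossible. Thus $r=0$, $Kv=\lambda v$ and $g^\top v=0$. Again $\operatorname{Re}\lambda>0$.

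The matrix $M$ preserves $\mathcal R$ and agrees with $e^F$ on the quotient. It maps $\mathcal R$ into $\mathcal R\cap\mathcal N$, because

$$
V(I-UH^+V)U=H-HH^+H=0 .
$$

On $\mathcal R\cap\mathcal N$ it agrees with $e^F$. So every eigenvalue of $M$ is zero or has the form $e^{-\lambda}$ with $\operatorname{Re}\lambda>0$.

In a suitable norm, then, $\|M\|<1$, and Lemma 2 applies. Postponing each routine until $\Lambda_t$ has permanently exceeded its gain ensures $L_t\le\Lambda_t$. ∎

### Regularity for almost all features

If $d_\mu=d_\pi$, then $g=0$, and $K=Z$ is positive definite whenever $[\Phi,e]$ has full column rank (Tsitsiklis & Van Roy, 1999). Such problems are regular.

Assume now that $d_\mu\ne d_\pi$. Put $\Psi=D_\mu(I-P_\pi)$. Its left kernel is spanned by the nonconstant vector $\ell=D_\mu^{-1}d_\pi$. We show that, for every $d<S$, none of

$$
\det Z,\qquad\det K,\qquad\det[m,Km,\dots,K^{d-1}m],\qquad\det[g,K^\top g,\dots,(K^\top)^{d-1}g]
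$$

vanishes identically as a polynomial in $\Phi$. This suffices by the test of Hautus (1969). The third determinant is nonzero exactly when no left eigenvector of $K$ is orthogonal to $m$. The fourth is nonzero exactly when no right eigenvector is orthogonal to $g$.

**The first two determinants.** Give $\mathbb R^S/\operatorname{span}(e)$ the covariance inner product under $d_\mu$. On this space, all eigenvalues of $I-P_\pi$ have positive real parts. Choose an orthonormal basis that puts this operator in real Schur form. Each $2\times2$ block has positive trace, so we can order its basis vectors to make its first diagonal entry positive. All leading principal minors are then positive.

Taking representatives of the first $d$ basis vectors as features makes $\det Z$ one of these minors. Choosing representatives with mean zero also gives $K=Z$.

**The last two determinants.** We use induction on $d$, starting from the empty matrix. Let $\Phi$ have $d-1$ columns and triple $(K,m,g)$. Choose it so that all four determinants are nonzero and $[\Phi,e,\ell]$ has full column rank.

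The feature matrix $[\Phi,e]$ has key matrix and mean feature

$$
\begin{bmatrix}K&0\\ g^\top&0\end{bmatrix},\qquad\begin{bmatrix}m\\1\end{bmatrix}.
$$

Suppose a left eigenvector is orthogonal to this mean. If its eigenvalue is nonzero, its last coordinate vanishes, which contradicts the induction hypothesis. If its eigenvalue is zero, it contradicts $\det Z\ne0$. So the third polynomial is nonzero at $[\Phi,e]$.

For the fourth, note that $[\Phi,e]^\top\Psi$ has rank $d$. Its product with $\Phi$ contains $K$ and so has rank $d-1$. Hence some vector $\psi$ makes $T=[\Phi,e]^\top\Psi[\Phi,\psi]$ invertible.

Use the features $[\Phi,\epsilon\psi]$, and change coordinates by $\operatorname{diag}(I,\epsilon)$. As $\epsilon\to0$, the transformed key matrix and the transformed row $g^\top$ tend to

$$
\begin{bmatrix}K&\Phi^\top\Psi\psi\\0&0\end{bmatrix},\qquad[\,g^\top,\;e^\top\Psi\psi\,].
$$

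Suppose this row annihilates a right eigenvector. A nonzero eigenvalue contradicts the induction hypothesis, and a zero eigenvalue contradicts the invertibility of $T$. The fourth determinant is thus nonzero for the limiting pair, and hence for small $\epsilon\ne0$. ∎

## E Proof of Proposition 2

Choose a unit vector $\theta_0$ orthogonal to $m,Km,\dots,K^{d-2}m$. Suppose that $\theta_t$ is bounded. This requires $m\ne0$, so we may assume that $r=\sup_t|\bar R_t|$ is finite. Define

$$
h(\lambda)=\sum_{t\ge0}\alpha_t\bar R_t\prod_{k\le t}(1+\alpha_k\lambda)^{-1}.
$$

This function is analytic for $\operatorname{Re}\lambda>0$, and a telescoping sum gives $|h(\lambda)|\le r/\operatorname{Re}\lambda$. By Cauchy's estimate, its Taylor coefficients $h_j$ at $\lambda=2$ satisfy $|h_j|\le r$.

Multiply the solution of the first line of (4) by $\prod_{k<t}(I-\alpha_kK)^{-1}$, which tends to zero. In the limit we obtain $\theta_0=h(-K)m$. Therefore

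$$
1=\theta_0^\top h(-K)m=\sum_{j\ge d-1}h_j\,\theta_0^\top(-K-2I)^jm\le r\|m\|\sum_{j\ge d-1}2^{-j}=r\|m\|\,2^{2-d}.\qquad∎
$$
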